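# A Short Proof of Exact Recovery for Parallel Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maleh, Yoon and Gilbert showed that Parallel Orthogonal Matching Pursuit (POMP) recovers every jointly $T$-sparse signal from $K$ dictionaries of unit vectors, provided that a sum of cumulative coherences is less than one. We derive this theorem from one chain of three inequalities, applied to a single coefficient at a single iteration. The chain gives correct selection, termination and equality of the coefficients together, and for $K\ge2$ it needs a weaker coherence condition. With one extra term it also proves the $\ell_2$-$\ell_2$ guarantee announced by those authors, after a misprint in its hypothesis is corrected. For each $K\ge 2$, we show that the threshold in the weaker condition cannot be raised to any larger constant independent of $T$.**

## I. Introduction

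In the parallel approximation problem, one signal $y\in\mathbb C^M$ is built from $K$ dictionaries $\Phi_k\in\mathbb C^{M\times N}$ as
$$y=\Phi_1x_1+\cdots+\Phi_Kx_K, \tag{1}$$
where all the $x_k$ vanish outside one small index set. The model comes from MRI pulse design [7], [10]. Maleh, Yoon and Gilbert [7] proposed the greedy algorithm POMP for it. Their main theorem [7, Proposition 1] says that POMP is exact when the dictionaries are sufficiently incoherent.

Their proof is the only one we know for general $K$. It orders the indices by the $\ell_1$ mass of their coefficients, adds up $K$ lower bounds at the heaviest index, and compares the sum with $K$ upper bounds at a wrong index. By induction, no wrong index is chosen. Termination and identification of the coefficients are left implicit.

For $K=1$, POMP is orthogonal matching pursuit (OMP), and the theorem is due to Tropp [8], who used a pseudoinverse and a Neumann series. Eldar, Kuppinger and Bölcskei [2] extended that approach to blocks, with a different selection rule and different coherence parameters. Wang and Shim [9] treat OMP under the more restrictive mutual coherence condition, using restricted isometry constants. The closest argument to ours is the textbook proof for OMP [3, Theorem 5.14], also presented in [5, Theorem 10.4]. It examines a largest coefficient, and then appeals to a separate recovery criterion and a separate injectivity result. We borrow the largest-coefficient idea, which also appears in [1] and goes back to the classical proof that strictly diagonally dominant matrices are invertible [4, Section 6.1].

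Our proof rests on two simplifications. First, the block masses and the summed lower bounds can be dropped, because the correlation of one atom already exceeds the whole score of any wrong index. Second, we look only at the first iteration that fails to supply a new correct index, and show that the coefficient error is already zero there. No recovery criterion or rank argument is then needed. The proof uses only the triangle inequality and the orthogonality of the residual to the selected atoms.

Section II gives this proof and its extension to arbitrary signals. Section III shows that, for $K\ge2$, the resulting threshold is optimal as $T$ grows.

## II. Parallel Orthogonal Matching Pursuit

Fix $1\le T<N$, and write $\phi_k^i$ for column $i$ of $\Phi_k$. These columns, called atoms, have unit norm, as is implicit in [7]. The *joint support* of $x_1,\dots,x_K$ is the union of their supports. A signal is *jointly $T$-sparse* if it has the form (1) with a joint support of size at most $T$. The *score* of an index $i$ against a vector $r$ is
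$$S_i(r)=\sum_{k=1}^K\left|(\phi_k^i)^*r\right|.$$

Fig. 1 recalls the algorithm. It is normally halted after $T$ iterations, but the recursion defines $\lambda_t$ for every $t\ge1$.

> **Algorithm: POMP [7]**
>
> Start with $\Lambda_0=\emptyset$, $p_0=0$ and $r_0=y$. For $t=1,2,\dots$:
>
> 1. Choose any $\lambda_t$ maximizing $S_i(r_{t-1})$ over $i$, and put $\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$.
> 2. Let $p_t$ be the orthogonal projection of $y$ onto $\operatorname{span}\{\phi_k^i: i\in\Lambda_t,\ 1\le k\le K\}$, and put $r_t=y-p_t$.
>
> When halted at time $t$, return any $\tilde x_1,\dots,\tilde x_K$ supported in $\Lambda_t$ with $p_t=\sum_k\Phi_k\tilde x_k$.

Fig. 1. The POMP iteration.

**Definition 1** ([7]). *For $0\le s<N$, the cumulative coherence and cross cumulative coherence of $\Phi_k$ are*
$$\mu_k(s)=\max_i\max_{\substack{|J|=s\\ i\notin J}}\sum_{j\in J}\left|(\phi_k^i)^*\phi_k^j\right|,\qquad
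\nu_k(s)=\max_i\max_{\substack{|J|=s\\ \ell\ne k}}\sum_{j\in J}\left|(\phi_k^i)^*\phi_\ell^j\right|,$$
*with $\nu_1=0$ when $K=1$.*

Both are nondecreasing in $s$. We abbreviate
$$a_k=\mu_k(T-1)+(K-1)\nu_k(T),\qquad b_k=\mu_k(T)+(K-1)\nu_k(T).$$
The hypothesis of [7, Proposition 1] is
$$\sum_{k=1}^K a_k+\sum_{k=1}^K b_k<1. \tag{2}$$
We need only the largest term of the first sum, so the following statement contains that theorem.

**Proposition 1.** *Let $\alpha=\max_k a_k$ and $\xi=\sum_k b_k$, and suppose that*
$$\alpha+\xi<1. \tag{3}$$
*Let $y$ be given by (1), with a nonempty joint support $\Lambda_{\rm opt}$ of size at most $T$. Then the first $|\Lambda_{\rm opt}|$ iterations of POMP select the elements of $\Lambda_{\rm opt}$, each once. At that time $\tilde x_k=x_k$ for every $k$, and the residual is zero.*

*Proof:* Halt at the first $t\ge0$ for which the next index $\lambda=\lambda_{t+1}$ is not a new element of $\Lambda_{\rm opt}$. Since $\Lambda_{\rm opt}$ is finite, this $t$ exists, and $\Lambda_t$ consists of $t$ elements of $\Lambda_{\rm opt}$. The errors $c_k=x_k-\tilde x_k$ are therefore supported in $\Lambda_{\rm opt}$, and $r_t=\sum_k\Phi_kc_k$.

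Let $m=\max_{k,i}|c_k(i)|$. For every atom, the triangle inequality and Definition 1 give
$$\left|(\phi_k^i)^*r_t-c_k(i)\right|\le m\sum_{\substack{(\ell,j)\ne(k,i)\\ j\in\Lambda_{\rm opt}}}\left|(\phi_k^i)^*\phi_\ell^j\right|\le
\begin{cases}a_km,& i\in\Lambda_{\rm opt},\\ b_km,& i\notin\Lambda_{\rm opt}.\end{cases} \tag{4}$$
Choose $k$ and $i\in\Lambda_{\rm opt}$ with $|c_k(i)|=m$. Then
$$(1-\alpha)m\ \le\ \left|(\phi_k^i)^*r_t\right|\ \le\ S_\lambda(r_t)\ \le\ \xi m. \tag{5}$$
The first inequality follows from (4), and the second holds because $\lambda$ has the highest score. For the third, either $\lambda\in\Lambda_t$ and its score is zero, or $\lambda\notin\Lambda_{\rm opt}$ and we sum (4) over its $K$ atoms, whose coefficients vanish.

By (3) and (5), $m=0$. Hence $\tilde x_k=x_k$ for all $k$, which forces $r_t=0$ and $\Lambda_t=\Lambda_{\rm opt}$. ∎

For $K=1$, condition (3) is Tropp's condition $\mu_1(T-1)+\mu_1(T)<1$. In that case the estimates are those of [3], and the saving is that its auxiliary results are not needed.

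The proof uses only that the score of an index lies between the maximum and the sum of its $K$ absolute correlations. Proposition 1 therefore also holds for the variant POMP$_p$ of [7], which scores by the $\ell_p$ norm, for every $1\le p\le\infty$.

We now return to the $\ell_1$ score and let $y$ be arbitrary. An error bound for this case is stated without a written proof in [7, Proposition 2]. (We have not consulted the related dissertation [6], which may contain one.) As in Tropp's analysis [8], we bound the residual when correct selection ends. This adds one term to (5).

**Proposition 2.** *Assume (3), and put $\kappa=\min\{K^2,K+\xi\}$. Let $y\in\mathbb C^M$, and let $y_{\rm opt}$ be a best jointly $T$-sparse approximation of $y$ in the $\ell_2$ norm. Then*
$$\|y-p_T\|_2\le\sqrt{1+\frac{\kappa T(1-\alpha)}{(1-\alpha-\xi)^2}}\ \|y-y_{\rm opt}\|_2. \tag{6}$$
*In particular, if $\xi<1/2$, then (3) holds and*
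$$\|y-p_T\|_2\le\sqrt{1+\frac{K^2T(1-\xi)}{(1-2\xi)^2}}\ \|y-y_{\rm opt}\|_2. \tag{7}$$

*Proof:* Let $\Lambda_{\rm opt}$ be a set of $T$ indices supporting a representation of $y_{\rm opt}$. By optimality, $e=y-y_{\rm opt}$ is orthogonal to all atoms with these indices. Define $t\le T$ and $\lambda$ as before. Then $r_t=v+e$, where
$$v=y_{\rm opt}-p_t=\sum_k\Phi_kc_k$$
and the $c_k$ are supported in $\Lambda_{\rm opt}$. Put $m=\max_{k,i}|c_k(i)|$, $S=S_\lambda(r_t)$ and $\eta=S_\lambda(e)$.

Estimate (4) holds with $v$ in place of $r_t$. For $i\in\Lambda_{\rm opt}$ we have $S_i(v)=S_i(r_t)\le S$. Moreover, either $\lambda\in\Lambda_t$ and $S=0$, or $\lambda\notin\Lambda_{\rm opt}$ and $S\le S_\lambda(v)+\eta\le\xi m+\eta$. Thus (5) becomes
$$(1-\alpha)m\le S\le\xi m+\eta.$$
It follows that $m\le\eta/(1-\alpha-\xi)$ and $S\le(1-\alpha)\eta/(1-\alpha-\xi)$. Consequently
$$\|v\|_2^2=\sum_{i\in\Lambda_{\rm opt}}\sum_{k=1}^K\overline{c_k(i)}\,(\phi_k^i)^*v\le mTS\le\frac{T(1-\alpha)\eta^2}{(1-\alpha-\xi)^2}.$$

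To bound $\eta$, write $\eta=w^*e$, where $w=\sum_k\theta_k\phi_k^\lambda$ for suitable $\theta_k$ of modulus one. The triangle inequality gives $\|w\|_2^2\le K^2$, and expanding the square gives
$$\|w\|_2^2\le K+\sum_k(K-1)\nu_k(T)\le K+\xi.$$
Hence $\eta^2\le\kappa\|e\|_2^2$. Since $\|r_T\|_2^2\le\|r_t\|_2^2=\|e\|_2^2+\|v\|_2^2$, we obtain (6).

Finally, $\alpha\le\xi$, so $\xi<1/2$ implies (3). The function $u/(u-\xi)^2$ decreases for $u>\xi$, and $1-\alpha\ge1-\xi>\xi$. Therefore (6) implies (7). ∎

Inequality (7) is the bound announced in [7]. For $\xi$ bounded away from $1/2$, inequality (6) improves its factor from $O(K\sqrt T)$ to $O(\sqrt{KT})$.

The definition of $\xi$ printed in [7] has $(K-1)\mu_k(T)$ where we have $(K-1)\nu_k(T)$. This must be a misprint. With $e_1,\dots,e_4$ the standard basis of $\mathbb C^4$, take $T=1$ and
$$\Phi_1=\left[e_1,\ \tfrac45e_2+\tfrac35e_3\right],\qquad \Phi_2=\left[\tfrac45e_1+\tfrac35e_2,\ e_4\right],\qquad y=e_2.$$
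Both $\mu_k$ vanish, and $y$ lies in the span of the atoms with index 1. Yet the two scores are $3/5$ and $4/5$, so POMP selects index 2 and leaves a nonzero residual.

## III. Sharpness of the Recovery Condition

The middle step of (5) discards all but one term of a correct score. This looks wasteful, but those terms can all be zero. The next example uses this to show that the constant in (3) is the right one.

**Proposition 3.** *For every $K\ge2$ and $\delta>0$, there are a sparsity level $T$, dictionaries $\Phi_1,\dots,\Phi_K$ with $\alpha+\xi<1+\delta$, and a jointly $T$-sparse signal $y$ such that POMP selects a wrong index at its first iteration and $p_T\ne y$.*

*Proof:* Take $n\ge3$, and put
$$T=Kn,\qquad N=T+1,\qquad \varepsilon=\frac1{(K^2-1)(n-1)}.$$
Partition $\{1,\dots,T\}$ into sets $G_1,\dots,G_K$ of size $n$. We prescribe a real symmetric Gram matrix with unit diagonal. For $k\ne\ell$, $i\in G_k$ and $j\in G_\ell$, let
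$$(\phi_k^i)^*\phi_\ell^j=-\varepsilon,\qquad(\phi_k^N)^*\phi_\ell^j=\varepsilon.$$
All other pairs of distinct atoms are orthogonal. In each row, the absolute off-diagonal entries sum to at most $(K-1)(n+1)\varepsilon\le2/3$. The matrix is therefore positive definite, and is realized by linearly independent unit vectors in $\mathbb C^{KN}$.

Here $\mu_k=0$, and $\nu_k(T)=(n+1)\varepsilon$ because $T\ge n+1$. Thus $\alpha=(K-1)(n+1)\varepsilon$ and $\xi=K\alpha$, so
$$\alpha+\xi=\frac{n+1}{n-1}<1+\delta$$
for large $n$.

Let $y=\sum_k\sum_{i\in G_k}\phi_k^i$, whose joint support is $\{1,\dots,T\}$. Its scores are
$$S_i(y)=1-(K-1)n\varepsilon\quad(i\le T),\qquad S_N(y)=K(K-1)n\varepsilon.$$
The last exceeds the others by $1/(n-1)$, so $\lambda_1=N$. Then $\Lambda_T$ misses an index of the joint support, and linear independence gives $p_T\ne y$. ∎

The same construction shows that (3) is strictly weaker than (2) for every $K\ge2$. Decrease $\varepsilon$ until $\alpha=1/(2K)$. The left side of (2) is then 1, while $\alpha+\xi=(K+1)/(2K)<1$.

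## IV. Conclusion

The recovery theorem for POMP reduces to one observation. When the algorithm first fails to find a new correct index, the largest coefficient error $m$ satisfies $(1-\alpha)m\le\xi m$, so it vanishes if $\alpha+\xi<1$. Under that condition, the same observation gives exact recovery for every $\ell_p$ score and an error bound for arbitrary signals with the $\ell_1$ score. These results do not cover the highly coherent dictionaries of MRI parallel excitation, for which [7] uses a thresholded variant of the algorithm.
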